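\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tg}{\tilde g_0}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}
\title[Minimax Estimation of Nonregular Parameters]{Minimax Estimation of Nonregular Parameters: Counterexamples and a Short Proof of the Corrected Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Song (2014b) states a local asymptotic minimax lower bound for a parameter $f(g(\bb))$, where $\bb\in\R^d$ is regular, $g$ is translation-scale equivariant, and $f$ has finitely many kinks. The bound is the maximal risk of the plug-in estimator with the best constant bias adjustment. This paper shows that the bound cannot be proved at full strength, because it is false: it fails for the largest of three normal means under squared error loss. Under the same assumptions, the bound becomes true and sharp once the adjustment may depend on the observation. The proof of the corrected bound takes about a page and uses only finite priors and the portmanteau lemma. With Anderson's lemma, it also gives the bound exactly as originally stated whenever $d\le 2$.

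\medskip
\noindent\textsc{Key words.} Nonregular Parameters; Local Asymptotic Minimax Risk; Bias Adjustment; Bayes Risk
\end{abstract}
\maketitle

\section{Introduction}

The case for an estimator rests on a lower bound for the risk of its competitors. For a smooth functional in a locally asymptotically normal model, such a bound comes from the minimax theorem of H\'ajek (1972) and Le Cam (1972). It is the risk of a centered normal variable with the efficient variance. See van der Vaart and Wellner (1996, Section 3.11) and van der Vaart (1998) for the semiparametric theory.

Many parameters, such as the largest of several treatment effects, are only directionally differentiable. At a kink they admit no regular estimator (Hirano and Porter (2012)), but the minimax criterion still makes sense. Blumenthal and Cohen (1968) applied it to the larger of two location parameters. Fang (2014) obtained local asymptotic minimax bounds within a class of plug-in estimators. Kido (2023) studied adjusted plug-in rules for treatment choice, and describes related estimators of Ponomarev (2022). Takatsu and Kuchibhotla (2024) gave van Trees type bounds for quadratic loss.

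This paper concerns the parameters studied by Song (2014a,b),
\begin{equation}
\theta=f(g(\bb)),
\end{equation}
where $\bb\in\R^d$ is regular, $g$ is translation-scale equivariant, and $f$ is piecewise smooth. The main theorem of Song (2014b), Theorem 1 there, asserts that the local maximal risk $\cR_{n,b}$ of every sequence of estimators satisfies
\begin{equation}\label{song}
\sup_{b<\infty}\liminf_{n\to\infty}\cR_{n,b}(\hat\theta)\ge\inf_{c\in\R}B(c),
\end{equation}
where
\[
B(c)\equiv\sup_{\br\in\R^d}\E\big[\tau\big(a\,|\tg(Z+\br)-\tg(\br)+c|\big)\big].
\]
Here $\tau$ is the loss, $Z$ is the efficient normal limit for $\bb$, $\tg$ is the directional derivative of $g$ at the true value $\bb_0$, and $a$ is the larger absolute one-sided slope of $f$ at $g(\bb_0)$. The other two theorems of that paper are upper bounds, which imply optimality only through (\ref{song}). The argument for (\ref{song}) is completed by reference to Song (2014a), where it relies on a generalized convolution theorem and a purification theorem.

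Our aim was a simpler proof of (\ref{song}). \emph{This aim cannot be met at full strength, because (\ref{song}) is false.} Theorem 4 gives counterexamples in every dimension $d\ge3$, the first being $\theta=\max\{\beta_1,\beta_2,\beta_3\}$ with normal data.\footnote{Statements and numbering from Song (2014a,b) refer to the arXiv texts dated March 2014. We know of no earlier counterexample. We have an unconfirmed recollection of a corrigendum to Song (2014a), which we could not consult, and so claim no priority for the observation that the bound needs correcting.} We therefore give a short proof of what is true. Theorem 1 is the bound with the constant $c$ replaced by a function of the observation, for all the models, transforms and losses of Song (2014b). Theorem 2 shows that this bound is sharp. Theorem 3 deduces (\ref{song}) itself when $\tg$ has at most two linear pieces, which is always so for $d\le2$.

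The proof of Theorem 1 bounds the maximal risk by a Bayes risk on finitely many points. That Bayes risk is at least the expectation of a continuous function of the likelihood ratios, so the estimator drops out before any limit is taken. Translating the finitely many points then puts all of them on the steeper side of $f$. No limit law for the estimator, convolution theorem or purification is needed.

The ingredients are classical. Passing to the limit on finite parameter sets is the method of Le Cam (1972). Translating a prior into a cone is a standard device for restricted parameter spaces (see Marchand and Strawderman (2012)). That only the steeper slope of $f$ matters is the insight of Song (2014a,b), and it survives the correction.

Section 2 sets out the model, Section 3 states the positive results, and Section 4 gives the counterexamples. Section 5 concludes, and all proofs are in the Appendix.

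For $\bx\in\R^d$ and a scalar $w$, the vector $\bx+w$ has entries $x_i+w$. We write $\max(\bx)$ and $\bar x$ for the maximum and the average of the entries of $\bx$, and $t_+\equiv\max\{t,0\}$. The variable $\xi$ is standard normal.

\section{Nondifferentiable Transforms and the Statistical Model}

\subsection{The Transforms}
The conditions on $f$ and $g$ are those of Song (2014b).

\runin{Assumption 1} (i) $g:\R^d\to\R$ is Lipschitz and has one-sided directional derivatives everywhere. Moreover $g(\bx+w)=g(\bx)+w$ and $g(u\bx)=ug(\bx)$ for all $\bx\in\R^d$, $w\in\R$ and $u\ge0$.

\noindent(ii) $f:\R\to\R$ is Lipschitz and not constant. After finitely many points are removed from $\R$, it has a Lipschitz derivative on each remaining interval.
\medskip

Let $\tg(\bz)\equiv\lim_{t\downarrow0}\{g(\bb_0+t\bz)-g(\bb_0)\}/t$. The difference quotients share a Lipschitz constant, so the convergence is uniform on bounded sets. The map $\tg$ is Lipschitz, translation equivariant and positively homogeneous. Let $f'_+$ and $f'_-$ be the right and left derivatives of $f$ at $g(\bb_0)$, and put
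\[
a\equiv\max\{|f'_+|,|f'_-|\}.
\]
This is $\bar f'(g(\bb_0))$ in Song (2014b). For each $a'>a$, the map $f$ is $a'$-Lipschitz near $g(\bb_0)$.

\subsection{Local Asymptotic Normality and the Regular Parameter}
The observations $Y_1,\dots,Y_n$ are i.i.d. The tangent set $H$ at the true law $P_0$ is a linear subspace of $L_2(P_0)$, with closure $\bar H$. Each $h\in H$ is the score of a path through $P_0$ that is differentiable in quadratic mean, the path for $h=0$ being constant. Let $P_{n,h}$ be the law of the sample at the point $1/\sqrt n$ of this path, and $\E_h$ its expectation.

Let $\Lambda_n(h)$ be the density with respect to $P_{n,0}$ of the absolutely continuous part of $P_{n,h}$. By local asymptotic normality (van der Vaart (1998), Lemma 25.14), for any $h_1,\dots,h_k\in H$ we have, under $P_{n,0}$,
\begin{equation}\label{lan}
(\Lambda_n(h_j))_{j\le k}\overset{d}{\to}(\Lambda(h_j))_{j\le k},\qquad
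\Lambda(h)\equiv\exp\{\zeta(h)-\tfrac12\langle h,h\rangle\},
\end{equation}
where $\zeta$ is a centered Gaussian process on $\bar H$ with covariance $\langle\cdot,\cdot\rangle$.

Write $\bb_n(h)$ for the value of $\bb$ under $P_{n,h}$, so that $\bb_n(0)=\bb_0$. Regularity means that for some $\dot\beta_1^*,\dots,\dot\beta_d^*\in\bar H$ and every $h\in H$,
\begin{equation}\label{reg}
\sqrt n\{\bb_n(h)-\bb_0\}\to\dot{\bb}(h)\equiv(\langle\dot\beta_i^*,h\rangle)_{i\le d}.
\end{equation}
As in Song (2014b), the Gram matrix $\Sigma$ of the $\dot\beta_i^*$ is assumed invertible. The vector $Z\equiv(\zeta(\dot\beta_i^*))_{i\le d}$ is $N(0,\Sigma)$, and we denote its density by $p$.

\section{Local Asymptotic Minimax Risk}

\subsection{Loss Functions}
We need only the following part of the conditions on the loss in Song (2014b).

\runin{Assumption 2} $\tau$ is nondecreasing on $[0,\infty)$, $\tau(0)=0$, and $\tau_M\equiv\min\{\tau,M\}$ is Lipschitz for each $M\in(0,\infty)$.
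\medskip

Put $\theta_n(h)\equiv f(g(\bb_n(h)))$ and $H_{n,b}\equiv\{h\in H:\sqrt n\|\bb_n(h)-\bb_0\|\le b\}$. The local maximal risk of an estimator $\hat\theta$ is
\[
\cR_{n,b}(\hat\theta)\equiv\sup_{h\in H_{n,b}}\E_h\big[\tau(\sqrt n\,|\hat\theta-\theta_n(h)|)\big].
\]
The same quantity with $\tau_M$ in place of $\tau$ is denoted by $\cR_{n,b,M}(\hat\theta)$. Throughout, $b$ and $M$ range over finite positive values.

\subsection{The Risk Bound and Its Sharpness}
Let $\cC$ be the set of Borel functions $c:\R^d\to\R$ that are continuous Lebesgue almost everywhere. For $c\in\cC$ define
\[
\rho_M(c,\br)\equiv\E\big[\tau_M\big(a\,|\tg(Z+\br)-\tg(\br)+c(Z+\br)|\big)\big].
\]
This is the risk of estimating $\tg(\br)$ by $\tg(X)+c(X)$ from one observation $X\sim N(\br,\Sigma)$. Let
\begin{equation}\label{V}
V\equiv\sup_{M}\,\sup_{\pi}\,\inf_{c\in\cC}\int\rho_M(c,\br)\,d\pi(\br),
\end{equation}
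where $\pi$ runs over the probability measures on $\R^d$. Since $\cC$ contains the constants, $V\le\inf_{c\in\R}B(c)$.

\runin{Theorem 1} \textit{Under Assumptions 1 and 2, every sequence of estimators satisfies}
\[
\sup_{b}\liminf_{n\to\infty}\cR_{n,b}(\hat\theta)\ \ge\ \sup_{b,M}\liminf_{n\to\infty}\cR_{n,b,M}(\hat\theta)\ \ge\ V.
\]

To attain the bound we need an efficient estimator $\tilde{\bb}$ of $\bb$, in the sense of Assumption 3(ii) of Song (2014b).

\runin{Assumption 3} At each point of $\R^d$, the distribution function of $\sqrt n\{\tilde{\bb}-\bb_n(h)\}$ under $P_{n,h}$ converges to that of $Z$, uniformly in $h\in H$.
\medskip

For $c\in\cC$ let
\[
\hat\theta_c\equiv f\left(g(\tilde{\bb})+\frac{c\big(\sqrt n(\tilde{\bb}-\bb_0)\big)}{\sqrt n}\right).
\]

\runin{Theorem 2} (i) \textit{Under Assumptions 1 and 2,}
\[
V=\sup_{b,M}\,\inf_{c\in\cC}\,\sup_{\|\br\|\le b}\rho_M(c,\br).
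\]
(ii) \textit{If Assumption 3 also holds, there are $c_n\in\cC$ such that}
\[
\sup_{b,M}\limsup_{n\to\infty}\cR_{n,b,M}(\hat\theta_{c_n})\le V.
\]

Thus $V$ is sharp for the truncated risk, which is also the sense of sharpness used by Song (2014b). The estimator in (ii) depends on $\bb_0$ and $\Sigma$. It shows that no larger lower bound holds at $P_0$, and is not offered as a practical procedure.

The original bound is recovered in the following case.

\runin{Theorem 3} \textit{Let Assumptions 1 and 2 hold, and suppose that}
\begin{equation}\label{two}
\tg(\bz)=\bs'\bz+\kappa|\bv'\bz|\quad\textit{for some }\bs\in\R^d,\ \bv\in\R^d\setminus\{0\},\ \kappa\in\R,
\end{equation}
\textit{as is always the case when $d\le2$. Let $\sigma^2$ be the larger of the two variances $\operatorname{Var}((\bs\pm\kappa\bv)'Z)$. Then}
\[
V=\inf_{c\in\R}B(c)=B(0)=\E[\tau(a\sigma|\xi|)],
\]
\textit{so that (\ref{song}) holds. Under Assumption 3, the plug-in estimator $f(g(\tilde{\bb}))$ attains the bound in the sense of Theorem 2(ii).}
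\medskip

Condition (\ref{two}) covers every parameter listed in Examples 2 and 5 of Song (2014b). It also covers $g=\max$ in any dimension when at most two entries of $\bb_0$ attain the maximum. For two independent means and squared loss, the minimaxity of the plug-in estimator goes back to Blumenthal and Cohen (1968).

\section{Failure of the Constant Bias Adjustment}

\subsection{Two Counterexamples}
Consider the model
\begin{equation}\label{model}
Y_i\sim N(\bb,I_d),\quad \bb\in\R^d,\qquad \bb_0=0,\qquad f(x)=x,\qquad\tau(x)=x^2,
\end{equation}
and let $\tilde{\bb}$ be the sample mean. For $g$ as in Assumption 1, all the hypotheses of Theorem 1 of Song (2014b) hold, with $\Sigma=I_d$, $a=1$ and $\tg=g$. By homogeneity of $g$, an estimator $\hat\theta=T(\sqrt n\tilde{\bb})/\sqrt n$ satisfies
\[
\cR_{n,b}(\hat\theta)\le R(T)\equiv\sup_{\br\in\R^d}\E\big[(T(Z+\br)-g(\br))^2\big]\quad\text{for all }n\text{ and }b.
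\]
Hence (\ref{song}) fails as soon as $R(T)<\inf_{c\in\R}B(c)$ for one function $T$. The two maps $g$ below are Lipschitz and translation-scale equivariant. They are also convex, hence directionally differentiable.

\runin{Theorem 4} \textit{In the model (\ref{model}) the following hold.}

\noindent(i) \textit{Let $d=3$ and $g(\bx)=\max(\bx)$. Put $T_c(\bx)\equiv\max\{\max(\bx)+c,\ \bar x\}$. Then for some $c_0<0$,}
\[
R(T_{c_0})<\inf_{c\in\R}B(c).
\]
(ii) \textit{Let $d\ge2$ and $g(\bx)=\bar x+\|\bx-\bar x\|$. Put $T(\bx)\equiv\bar x+\sqrt{(\|\bx-\bar x\|^2-d+1)_+}$. Then}
\[
R(T)\le\frac1d+2+\sqrt{2d+2},\qquad \inf_{c\in\R}B(c)\ge\frac{d-1}{4}.
\]

Adding coordinates that $g$ ignores turns (i) into a counterexample for any $d\ge3$, so the range $d\le2$ in Theorem 3 is the largest possible. In (ii) with $d=71$, the risk is below $14.02$ while the asserted lower bound is at least $17.5$. The ratio of the asserted bound to the risk tends to infinity with $d$. Both estimators use the familiar positive-part truncation. The one in (ii) is the usual estimator of the norm of a normal mean (see, e.g., Collier, Comminges and Tsybakov (2017)).

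\subsection{Discussion}
The reason for the failure is easiest to see in (ii). For large $d$, the bias of the plug-in estimator is about $\sqrt{d-1}$ at $\br=0$, and it tends to zero as $\|\br-\bar r\|\to\infty$. A constant adjustment must compromise between these two situations, although the data can tell them apart.

The proof in Song (2014b) draws on Lemma 3 of Song (2014a). For $f(x)=x$, that lemma asserts (\ref{song}) with $c$ replaced by a random variable independent of $Z$. Under squared loss, Jensen's inequality shows that such randomization does not lower $\inf_cB(c)$. Theorem 4 therefore contradicts that lemma too, so the error arises before the purification step.

The quantity $R(T)$ bounds the normalized risk at every $\bb\in\R^d$. Local robustification over the true probability, as in Section 4 of Song (2014b), thus does not restore (\ref{song}). The discontinuity discussed there is nevertheless real, since $a$ and $\sigma$ in Theorem 3 can jump as $\bb_0$ moves.

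\section{Conclusion}

The local asymptotic minimax risk for $f(g(\bb))$ is the value $V$ of a normal location problem, and $f$ enters it only through its steeper one-sided slope. With at most two linear pieces, $V$ equals the bound of Song (2014b) and no bias adjustment is needed. With three pieces, every constant adjustment can already be strictly suboptimal. We do not compute $V$ in that case, nor construct an estimator that attains it without knowledge of $\bb_0$ and $\Sigma$.

\section{Appendix: Mathematical Proofs}

No result of Song (2014a,b) is used below.

\runin{Lemma A1} \textit{Fix $M$.} (i) \textit{The maps $\rho_M(c,\cdot)$, $c\in\cC$, take values in $[0,M]$ and share a Lipschitz constant. The supremum over $\pi$ in (\ref{V}) may be restricted to finitely supported $\pi$.}

\noindent(ii) \textit{If $\pi$ has masses $\pi_1,\dots,\pi_k$ at $\br_1,\dots,\br_k$, then}
\begin{equation}\label{bayes}
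\inf_{c\in\cC}\int\rho_M(c,\br)\,d\pi(\br)=\int\inf_{t\in\R}\sum_{j=1}^k\pi_j\,p(\bx-\br_j)\,\tau_M\big(a|t-\tg(\br_j)|\big)\,d\bx.
\end{equation}

\runin{Proof} (i) We have
\begin{equation}\label{rho}
\rho_M(c,\br)=\int\tau_M\big(a|\tg(\bx)+c(\bx)-\tg(\br)|\big)\,p(\bx-\br)\,d\bx.
\end{equation}
The first factor lies in $[0,M]$ and is Lipschitz in $\br$, uniformly in $\bx$ and $c$. The map $\br\mapsto p(\cdot-\br)$ is Lipschitz into $L_1$, because $\nabla p$ is integrable. This proves the first claim. Consequently, moving the mass of $\pi$ to the nearest points of a fine finite net of a large ball changes $\int\rho_M(c,\br)\,d\pi(\br)$ arbitrarily little, uniformly in $c$.

(ii) Call the sum $F(\bx,t)$. By (\ref{rho}), the integrated risk of $c$ is $\int F(\bx,\tg(\bx)+c(\bx))\,d\bx$, which gives ``$\ge$''. For the converse, partition $\R^d$ into cubes of side $1/m$. On the cube with center $\mathbf y$, let $\tg+c_m$ be a constant that minimizes $F(\mathbf y,\cdot)$ to within $1/m$. Then $c_m\in\cC$. The functions $F(\cdot,t)$ are equicontinuous, so $F(\bx,\tg(\bx)+c_m(\bx))\to\inf_tF(\bx,t)$ for each $\bx$. Dominated convergence applies, with the bound $M\sum_j\pi_jp(\bx-\br_j)$. $\blacksquare$

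\runin{Proof of Theorem 1} The first inequality holds because $\tau\ge\tau_M$. If $a=0$ then $V=0$, so assume $a>0$. Fix $M$ and a prior with masses $\pi_j$ at $\br_j$, $j\le k$. By Lemma A1, it is enough to bound $\sup_b\liminf_n\cR_{n,b,M}(\hat\theta)$ below by the right side of (\ref{bayes}). For $\ell_j\ge0$ and $u_j\in\R$ put
\[
\Psi\big((\ell_j,u_j)_{j\le k}\big)\equiv\inf_{t\in\R}\sum_{j=1}^k\pi_j\ell_j\,\tau_M(|t-u_j|).
\]
This function is nonnegative, and it is continuous because $\tau_M$ is bounded and Lipschitz.

\smallskip
\textit{Step 1: removing the estimator.} By (\ref{reg}) and the directional differentiability of $g$ and $f$, for each $h\in H$,
\[
u_n(h)\equiv\sqrt n\{\theta_n(h)-\theta_n(0)\}\to u(h)\equiv\tilde f\big(\tg(\dot{\bb}(h))\big),
\]
where $\tilde f(t)=f'_+t$ for $t\ge0$ and $\tilde f(t)=f'_-t$ for $t\le0$. Take $h_1,\dots,h_k\in H$ and $b>\max_j\|\dot{\bb}(h_j)\|$. For large $n$ all the $h_j$ lie in $H_{n,b}$. Writing $T_n\equiv\sqrt n\{\hat\theta-\theta_n(0)\}$, we then have
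\begin{align*}
\cR_{n,b,M}(\hat\theta)&\ge\sum_{j=1}^k\pi_j\,\E_0\big[\Lambda_n(h_j)\,\tau_M(|T_n-u_n(h_j)|)\big]\\
&\ge\E_0\big[\Psi\big((\Lambda_n(h_j),u_n(h_j))_{j\le k}\big)\big].
\end{align*}
The portmanteau lemma (van der Vaart (1998), Lemma 2.2) says that $W_n\overset{d}{\to}W$ implies $\liminf_n\E\Psi(W_n)\ge\E\Psi(W)$ for nonnegative continuous $\Psi$. With (\ref{lan}), it gives
\begin{equation}\label{key}
\sup_b\liminf_{n\to\infty}\cR_{n,b,M}(\hat\theta)\ge\E\big[\Psi\big((\Lambda(h_j),u(h_j))_{j\le k}\big)\big].
\end{equation}
The map $h\mapsto(\Lambda(h),u(h))$ is defined on all of $\bar H$ and is continuous in probability. A second use of the portmanteau lemma extends (\ref{key}) to all $h_1,\dots,h_k\in\bar H$.

\smallskip
\textit{Step 2: moving to the steeper side.} If $|f'_+|=a$, put $\lambda=f'_+$ and choose $w\in\R$ with $\tg(\br_j)+w\ge0$ for all $j$. Otherwise put $\lambda=f'_-$ and choose $w$ with $\tg(\br_j)+w\le0$ for all $j$. In both cases $|\lambda|=a$. Let $h_j\equiv\sum_i[\Sigma^{-1}(\br_j+w)]_i\,\dot\beta_i^*\in\bar H$. Then $\dot{\bb}(h_j)=\br_j+w$, and
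\[
\Lambda(h_j)=\frac{p(Z-\br_j-w)}{p(Z)},\qquad u(h_j)=\lambda\{\tg(\br_j)+w\}.
\]
The right side of (\ref{key}) is therefore
\[
\int\inf_{t\in\R}\sum_{j=1}^k\pi_j\,p(\bx-\br_j-w)\,\tau_M\big(|t-\lambda\{\tg(\br_j)+w\}|\big)\,d\bx.
\]
Replacing $\bx$ by $\bx+w$ and $t$ by $\lambda(t+w)$ turns this into the right side of (\ref{bayes}). $\blacksquare$

\runin{Lemma A2} \textit{Under Assumptions 1--3, for every $c\in\cC$, $b$ and $M$,}
\[
\limsup_{n\to\infty}\cR_{n,b,M}(\hat\theta_c)\le\sup_{\|\br\|\le b}\rho_M(c,\br).
\]

\runin{Proof} Choose a subsequence and $h_n\in H_{n,b}$ along which the risk at $h_n$ tends to the left side and $\sqrt n\{\bb_n(h_n)-\bb_0\}$ tends to some $\br$ with $\|\br\|\le b$. By Assumption 3, $X_n\equiv\sqrt n(\tilde{\bb}-\bb_0)\overset{d}{\to}Z+\br$ under $P_{n,h_n}$. The difference quotients of $g$ converge uniformly on bounded sets, and $c$ is almost surely continuous at $Z+\br$. Hence
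\[
D_n\equiv\sqrt n\{g(\tilde{\bb})-g(\bb_n(h_n))\}+c(X_n)\overset{d}{\to}D\equiv\tg(Z+\br)-\tg(\br)+c(Z+\br).
\]
For $a'>a$, the local Lipschitz bound on $f$ gives $\sqrt n|\hat\theta_c-\theta_n(h_n)|\le a'|D_n|$ with probability tending to one. The limit of the risks is thus at most $\E[\tau_M(a'|D|)]$. Let $a'\downarrow a$. $\blacksquare$

\runin{Proof of Theorem 2} (i) A finitely supported prior lives in a ball, so Lemma A1(i) gives ``$\le$''. For the converse fix $b$, $M$ and $\varepsilon>0$. By Lemma A1(i) there are $\br_1,\dots,\br_k$ such that
\[
\sup_{\|\br\|\le b}\rho_M(c,\br)\le\max_{j\le k}\rho_M(c,\br_j)+\varepsilon\quad\text{for all }c\in\cC.
\]
Let $S\subset[0,M]^k$ be the closure of the set of risk vectors $(\rho_M(c,\br_j))_{j\le k}$, $c\in\cC$.

The set $S$ is convex, by an elementary form of the argument of Dvoretzky, Wald and Wolfowitz (1951). Given $c,c'\in\cC$, let $c_m\in\cC$ equal $c$ where $\lfloor mx_1\rfloor$ is even and $c'$ elsewhere. For every integrable $\psi$ we have $\int(-1)^{\lfloor mx_1\rfloor}\psi(\bx)\,d\bx\to0$, since this holds for indicators of boxes and their span is dense in $L_1$. By (\ref{rho}), the risk vector of $c_m$ tends to the midpoint of those of $c$ and $c'$. So the closed set $S$ contains the midpoint of any two of its points.

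By von Neumann's minimax theorem, minimum and maximum commute for a bilinear form on two compact convex subsets of $\R^k$. With $\pi$ ranging over the simplex, this gives
\[
\min_{\mathbf y\in S}\max_jy_j=\max_\pi\min_{\mathbf y\in S}\sum_j\pi_jy_j\le V.
\]
Since $\varepsilon$ was arbitrary, (i) follows.

(ii) By (i) and Lemma A2, there are $c^{(m)}\in\cC$ and $n_1<n_2<\cdots$ such that $\cR_{n,m,m}(\hat\theta_{c^{(m)}})\le V+1/m$ for all $n\ge n_m$. Take $c_n=c^{(m)}$ for $n_m\le n<n_{m+1}$, and note that $\cR_{n,b,M}$ is nondecreasing in $b$ and $M$. $\blacksquare$

\runin{Proof of Theorem 3} If $d=1$, then $\tg(z)=z$. If $d=2$, then $\tg(\bz)=z_2+\tg(z_1-z_2,0)$, and a positively homogeneous function of $t\in\R$ is a linear combination of $t$ and $|t|$. So (\ref{two}) holds for $d\le2$.

We use the scalar case of the lemma of Anderson (1955): if $U$ is centered normal, possibly degenerate, and $\ell\ge0$ is nondecreasing, then $\E[\ell(|U+t|)]$ is a nondecreasing function of $|t|$.

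Put $W\equiv\bv'Z$ and write $\bs'Z=U+\mu W$, with $U$ centered normal and independent of $W$. Then $\tg(Z+\br)-\tg(\br)=U+D$, where
\[
D\equiv\mu W+\kappa(|W+\bv'\br|-|\bv'\br|),\qquad |D|\le(|\mu|+|\kappa|)|W|.
\]
The variable $U+(|\mu|+|\kappa|)W$ is $N(0,\sigma^2)$, because $(\bs\pm\kappa\bv)'Z=U+(\mu\pm\kappa)W$. Anderson's lemma, applied given $W$, yields $B(0)\le\E[\tau(a\sigma|\xi|)]$.

Next let $\bs_*\in\{\bs\pm\kappa\bv\}$ satisfy $\bs_*'\Sigma\bs_*=\sigma^2$. There is a half-space on which $\tg(\br)=\bs_*'\br$. Take the prior $N(\br_0,m\Sigma)$, with $\br_0$ so far inside this half-space that its complement has mass at most $1/m$. Replacing the target $\tg(\br)$ by $\bs_*'\br$ changes the integrated risk of any rule by at most $M/m$. Given the observation $Z+\br$, the variable $\bs_*'\br$ is normal with variance $\sigma^2m/(m+1)$. Anderson's lemma now gives
\[
V\ge\E\Big[\tau_M\Big(a\sigma\sqrt{\tfrac{m}{m+1}}\,|\xi|\Big)\Big]-\frac Mm.
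\]
Letting $m\to\infty$ and then $M\to\infty$, we obtain
\[
\E[\tau(a\sigma|\xi|)]\le V\le\inf_{c\in\R}B(c)\le B(0)\le\E[\tau(a\sigma|\xi|)].
\]
Inequality (\ref{song}) follows from Theorem 1, and the last claim from Lemma A2 with $c=0$. $\blacksquare$

\runin{Proof of Theorem 4} Write $X=Z+\br$. The average $\bar X$ is $N(\bar r,1/d)$ and is independent of $X-\bar X$.

\smallskip
(i) Let $q(c,\br)$ and $q^+(c,\br)$ be the mean squared errors of $\max(X)+c$ and of $T_c(X)$. Both are continuous in $(c,\br)$, and are unchanged by permuting the entries of $\br$ or adding a scalar to $\br$. So we restrict $\br$ to $G\equiv\{0=r_1\ge r_2\ge r_3\}$. On $G$,
\begin{equation}\label{quad}
q(c,\br)=q(0,\br)+2c\,m(\br)+c^2,\qquad m(\br)\equiv\E[\max(X)]>\E[X_1]=0.
\end{equation}

\textit{The asserted bound exceeds one.} Letting $r_2,r_3\to-\infty$ shows that $B(c)\ge1+c^2$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, two integrations by parts give
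\[
B(0)\ge q(0,0)=3\int x^2\varphi\Phi^2\,dx=1+6\int x\varphi^2\Phi\,dx=1+3\int\varphi^3\,dx>1.
\]
The function $B$ is finite and convex and tends to infinity with $|c|$. It therefore has a minimizer $c^*$, and $B^*\equiv B(c^*)>1$. Fix $B'\in(1,B^*)$.

\textit{Far from a triple tie, the unadjusted estimator does better.} As $r_3\to-\infty$,
\[
0\le\max(X)-\max\{X_1,X_2\}\le(Z_3+r_3-Z_1)_+\to0\quad\text{in }L_2,
\]
uniformly in $r_2$. Theorem 3 with $d=2$ gives $\E[\max\{X_1,X_2\}^2]\le1$. Hence there is a compact set $K=\{\br\in G:r_3\ge-L\}$, $L>0$, such that
\begin{equation}\label{far}
q(0,\br)\le B'\quad\text{for }\br\in G\setminus K.
\end{equation}

\textit{The minimizer is negative.} By (\ref{quad}), $B(c)\ge B(0)+c^2$ for $c\ge0$. For $c<0$, (\ref{quad}) and (\ref{far}) give
\[
B(c)\le\max\Big\{B(0)+2c\min_Km+c^2,\ B'+c^2\Big\},
\]
which is less than $B(0)$ when $|c|$ is small. So $c^*<0$.

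\textit{Truncation does better everywhere.} Put $W\equiv\max(X)-\bar X$ and $w\equiv\max(\br)-\bar r\ge0$. By independence,
\[
q(c,\br)=\tfrac13+\E[(W+c-w)^2],\qquad q^+(c,\br)=\tfrac13+\E[((W+c)_+-w)^2].
\]
For $c<0$ the event $W+c<0$ has positive probability, so $q^+(c,\br)<q(c,\br)$ for all $\br$.

In particular $\max_Kq^+(c^*,\cdot)<B^*$. By continuity and compactness, $\max_Kq^+(\lambda c^*,\cdot)<B^*$ for some $\lambda\in(0,1)$. For $\br\in G\setminus K$, convexity of $q$ in $c$ and (\ref{far}) give
\[
q^+(\lambda c^*,\br)\le q(\lambda c^*,\br)\le\lambda B^*+(1-\lambda)B'<B^*.
\]
Thus $c_0=\lambda c^*$ satisfies $R(T_{c_0})<B^*$.

\smallskip
(ii) Put $k\equiv d-1$, $v\equiv\|\br-\bar r\|^2$ and $W\equiv\|X-\bar X\|$. The variable $W^2$ is noncentral chi-squared with $k$ degrees of freedom, so $Q\equiv W^2-k$ has mean $v$ and variance $2k+4v$. The mean squared error of $T$ is $1/d+e$, where $e\equiv\E[\Delta^2]$ and $\Delta\equiv\sqrt{Q_+}-\sqrt v$. Since $|\Delta|(\sqrt{Q_+}+\sqrt v)\le|Q-v|$, both $\Delta^4$ and $v\Delta^2$ are at most $(Q-v)^2$. Therefore
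\[
e^2\le2k+4v\quad\text{and}\quad ve\le2k+4v.
\]
Suppose $e>4$. The first inequality if $v\le e$, and the second if $v>e$, gives $e(e-4)\le2k$. So in all cases $e\le2+\sqrt{2k+4}$, which is the bound on $R(T)$.

Finally, $B(c)\ge\E[(W-\sqrt v+c)^2]$ for every $\br$. At $\br=0$, Minkowski's inequality gives $\sqrt{B(c)}\ge\sqrt k-|c|$. As $v\to\infty$ along a ray, $W-\sqrt v$ converges to a standard normal variable, so Fatou's lemma gives $\sqrt{B(c)}\ge|c|$. Adding the two inequalities yields $B(c)\ge k/4$. $\blacksquare$

\end{document}
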